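# Closure, Stability, and Adequate Reasons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Must an analysis of knowledge take the form "belief for an adequate reason"? Égré, Marty and Renne propose an analysis of this form, with adequacy as a primitive. We consider every first-order analysis, in any vocabulary and of any quantifier complexity, that is provably factive and provably closed under deduction from a fixed basis. We show that in every *stable* model, that is, one in which no formula orders arbitrarily long sequences, such an analysis is equivalent to one of their form. Support and adequacy are explicitly definable in the original vocabulary. The result rests on a theorem of model theory: if a formula with an additional predicate defines a filter on the full power set in every model of a stable theory, then that filter is principal. Stability cannot be dropped, nor weakened to the absence of definable infinite chains: we construct a counterexample without the strict order property.

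## 1 Introduction

What forms can an analysis of knowledge take? The candidates proposed since Gettier [9] differ widely in logical shape. Some require a reason with a certain property. Others, in the tradition of [13], also quantify over challenges to the agent's reasons. Égré, Marty and Renne [6] defend an analysis of the first kind, which they call $\mathsf{JTB}^e$. An agent knows a proposition when she accepts an *adequate* reason and believes that it supports the proposition.

Their account leaves two matters open. Adequacy is not analyzed, so the definition may be circular, as a follower of Williamson [17] would suspect. And their logic does not explain why knowledge should involve one existential quantifier over reasons, rather than a more elaborate pattern of quantifiers.

Our first aim is to address both matters at once. We start from an arbitrary first-order analysis of "knowing $P$ on basis $r$". We ask that a background theory prove the analysis factive and, for each basis, closed under deduction. We show that in every stable model of that theory the analysis *is* an instance of $\mathsf{JTB}^e$ (Theorem 3.2). Its reasons are the original bases, and their contents and adequacy are defined in the original vocabulary. A rival analysis that meets our conditions can therefore depart from this form only where the underlying facts order arbitrarily long sequences.

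Our second aim is technical. The representation follows from Theorem 3.1, which says that over a stable theory a first-order operator that distributes over binary intersections distributes over all nonempty intersections. The dual property, complete additivity, has been studied for modal and first-order formulas [3, 4] and for modal algebras [12]. The difficulty here is that the predicate ranges over *all* subsets, and an arbitrary subset can destroy stability. Work on stable theories with a new predicate, such as [5], places conditions on the subset that we cannot assume. On the epistemic side, Halpern, Samet and Segev [10] ask whether knowledge is definable from belief and justification within fixed modal logics. We know of no earlier version of Theorem 3.1 beyond the easy cases noted in §3.3.

Our third aim is to mark the limits of the result. A linear order suffices for a counterexample. One might guess that every counterexample contains a definable regress of ever stronger reasons, but Theorem 5.1 refutes this guess.

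In §2 we fix the basic concepts, and in §3 we state the main results. We apply them to mixed reasons in §4 and give the counterexamples in §5. The proofs of Theorems 3.1 and 5.1 are in the appendix.

## 2 Reasons, Analyses, and Stability

### 2.1 Reasons

We use only the semantics of [6]. There is a set $W$ of worlds, and a reason $r$ has at each world $w$ a *content* $r(w)\subseteq W$. At $w$, the reason *supports* $X\subseteq W$ if $r(w)\subseteq X$, and it is *adequate* if $w\in r(w)$. Put
$$[r]X=\{w : r(w)\subseteq X\},\qquad r^\circ=\{w : w\in r(w)\}.$$
The agent's beliefs at $w$ form a family $N(w)$ of sets of worlds, subject to four conditions.

- **(d)** $N(w)$ does not contain both a set and its complement.
- **(as)** If $[r]X\in N(w)$ and $w\in r^\circ$, then $r(w)\subseteq X$.
- **(ba)** If $[r]X$ and $r^\circ$ are in $N(w)$, then so is $X$.
- **(brk)** If $[r]((W\setminus X)\cup Y)$ and $[r]X$ are in $N(w)$, then so is $[r]Y$.

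In [6] the last three are required only for sets expressed by formulas; our models will satisfy them for all sets. The condition $\mathsf{JTB}^e_r(X)$ holds at $w$ when $[r]X\in N(w)$, $r^\circ\in N(w)$ and $w\in r^\circ$. The agent knows $X$ when this holds for some $r$.

### 2.2 Analyses

Let $L$ be a first-order language with a sort $W$ of worlds, a sort $R$ of bases, and any further sorts and symbols. It may speak of causes, methods, evidence or defeaters. Let $T$ be an $L$-theory, and let $L(P)$ be $L$ with a new predicate $P$ of worlds.

An *analysis* is an $L(P)$-formula $\alpha(r,w,P)$, read "at $w$ the agent knows $P$ on basis $r$". Knowledge is $\exists r\,\alpha$. An account that makes no use of bases is covered by taking $R$ to be a singleton. We write $\alpha(r,w,X)$ when $P$ is interpreted by the set $X$, which need not be definable.

The analysis is *factive* and *closed* over $T$ if, respectively,
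$$T\vdash \alpha(r,w,P)\to P(w),$$
$$T\vdash \alpha(r,w,P\cap P')\leftrightarrow\bigl(\alpha(r,w,P)\wedge\alpha(r,w,P')\bigr).$$
Thus the two principles hold for all sets of worlds in all models of $T$. Closure concerns one basis at a time, so we do not assume that the agent can combine different bases. Accounts that reject closure even for a fixed basis are outside our scope.

### 2.3 Stability

A *ladder* of length $n$ for a formula $\varphi(x,y)$ consists of tuples $a_i,b_j$, for $i,j<n$, such that $\varphi(a_i,b_j)$ holds exactly when $i<j$. A structure is *stable* if every formula has a finite bound on the length of its ladders [15]. This property depends only on the theory of the structure. It survives taking reducts and naming elements.

Finite structures are stable. So are structures of bounded degree, term algebras, modules and algebraically closed fields. Arithmetic and the ordered real numbers are not. Stability is therefore a substantial assumption: it excludes, for instance, an infinite scale of degrees of reliability.

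## 3 From Closure to Adequacy

### 3.1 The Representation

**Theorem 3.1 (Definable Filters).** Let $T$ be an $L$-theory, $P$ a new predicate of any arity, and $\varphi(x,P)$ a formula. Suppose that in every model of $T$, and for every $x$, the family $\{X:\varphi(x,X)\}$ is closed under supersets and binary intersections. Then in every stable model of $T$, each of these families is empty or has a least member.

The theorem is not specific to knowledge. For example, if one formula defines the interior operator of a topology in every model of a stable theory, then every point has a least neighborhood.

Given an analysis $\alpha$, define
$$v\in r(w)\quad\text{iff}\quad \alpha(r,w,W)\wedge\neg\alpha(r,w,W\setminus\{v\}).\tag{Con}$$
The right side is an $L$-formula. It says that $r$ yields some knowledge at $w$ but does not rule out $v$.

**Theorem 3.2 (Representation).** Let $\alpha$ be factive and closed over $T$, and let $M$ be a stable model of $T$. With contents defined by (Con):

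1. For all $r$, $w$ and $X\subseteq W$, we have $\alpha(r,w,X)$ iff $w\in r(w)\subseteq X$.
2. There is a belief function $N$, satisfying (d), (as), (ba) and (brk), for which $\alpha(r,w,X)$ holds iff $\mathsf{JTB}^e_r(X)$ holds at $w$.

*Proof.* If $\alpha(r,w,W)$ fails, then nothing is known on basis $r$ and $r(w)=\emptyset$, so (1) holds. Otherwise Theorem 3.1 gives a least set $Y$ with $\alpha(r,w,Y)$. Now $\alpha(r,w,W\setminus\{v\})$ holds iff $v\notin Y$, so $Y=r(w)$. Factivity gives $w\in Y$. This proves (1).

For (2), let $N(w)$ consist of the sets $X$ such that $w\in r(w)\subseteq X$ for some $r$, together with all sets $r^\circ$ and $[r]X$ that contain $w$. Every member of $N(w)$ contains $w$, which gives (d). It also follows that $r^\circ\in N(w)$ iff $w\in r(w)$, and that $[r]X\in N(w)$ iff $r(w)\subseteq X$. The other three conditions and the stated equivalence are now immediate. ∎

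The function $N$ records the beliefs that the representation requires. We do not claim that it describes everything an actual agent believes.

**Corollary 3.3.** Let $\alpha$ be factive and closed over $T$. If every sentence consistent with $T$ is true in some stable structure, then the conclusions of Theorem 3.2 hold in all models of $T$.

*Proof.* Some finite conjunction $\sigma$ of sentences of $T$ proves factivity and closure. Given $\sigma$, conclusion (1) is equivalent to the $L$-sentence $\tau$ saying that $\alpha(r,w,W)$ always implies $\alpha(r,w,r(w))$. By Theorem 3.2, $\sigma\wedge\neg\tau$ has no stable model. Hence $T\vdash\tau$, and (2) follows from (1) as before. ∎

### 3.2 Is Adequacy Circular?

If $L$ is free of epistemic vocabulary, then so are the definitions of support and adequacy supplied by (Con). It is enough, in fact, that knowledge be determined by the facts expressible in $L$.

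Let $L^+$ extend $L$, possibly by new sorts, and let $\alpha$ be an analysis in $L^+$ with background theory $T^+$. Say that $\alpha$ *supervenes on* $L$ if any two models of $T^+$ with the same $L$-reduct agree on $\alpha(r,w,X)$ for all $r,w,X$.

**Corollary 3.4.** Suppose that $\alpha$ is factive and closed over $T^+$ and supervenes on $L$. Then one $L$-formula defines contents for which the conclusions of Theorem 3.2 hold in every model of $T^+$ whose $L$-reduct is stable.

*Proof.* The many-sorted interpolation theorem [7] gives each valid implication an interpolant in the shared sorts and symbols. As in the proof of Beth's theorem, supervenience therefore makes $\alpha$ equivalent over $T^+$ to an $L(P)$-formula $\alpha'$. By interpolation again, $\alpha'$ is factive and closed over the set of $L$-consequences of $T^+$. Apply Theorem 3.2 to $\alpha'$. ∎

Under these hypotheses one cannot hold both that knowledge supervenes on non-epistemic facts and that adequacy can only be defined in epistemic terms.

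### 3.3 Where Stability Enters

Theorem 3.1 is trivial for finite structures. It is also easy for formulas of the form $\exists e\,\forall v\,(\delta(e,v)\to P(v))$. There a filter with no least member yields an infinite descending chain of sets defined by $\delta$, and hence arbitrarily long ladders. With one more quantifier this argument fails, and Theorem 5.1 shows that no chain need exist. Nor can we apply stability theory to the pair $(M,X)$: the complex field with a predicate for the integers interprets arithmetic.

Our proof removes the quantifiers of the formula from the inside out. Each step preserves equivalence only on a smaller class of sets, and stability ensures that this class still contains a counterexample. The plan is modeled on the restriction method of Furst, Saxe and Sipser [8, 16]. The rank we use is Shelah's [15], and the sets built in Lemma A.6 are relatives of Mazurkiewicz's set meeting every line of the plane in two points.

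## 4 The Problem of Mixed Reasons

Égré, Marty and Renne compare two policies for an agent who has both adequate and inadequate reasons for a belief. One requires *some* adequate reason, and the other requires that *all* her reasons be adequate. They favor the first, while conceding that it is uncomfortable when inadequate reasons greatly outnumber adequate ones.

Two compromises suggest themselves. We might require that the inadequate reasons be negligible, or that the adequate ones not be negligible.

**Corollary 4.1.** Let a first-order formula define which sets of reasons are negligible. Suppose $T$ proves that the empty set is negligible and that negligible sets are closed under subsets and binary unions. Then in a stable model of $T$, a set is negligible iff each of its singleton subsets is.

*Proof.* Apply Theorem 3.1 to the complements of the negligible sets. ∎

Say that a reason *counts* if its singleton is not negligible. Under the hypotheses of the corollary, the first compromise says that all the agent's reasons that count are adequate. The second says that one of them is. Each is one of the original policies, restricted to a definable class of reasons. Proportional thresholds escape this conclusion by giving up closure under unions.

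## 5 The Limits of Adequate Reasons

### 5.1 Knowledge on a Scale

Let the worlds be pairs $(i,j)$ from a linear order. Think of $i$ as a challenge and $j$ as a degree of scrutiny. With a single basis, put
$$\alpha(w,P):=P(w)\wedge\forall i\,\exists m\,\forall j\ge m\;P(i,j).$$
This is factive and closed over the theory of linear orders.

Over $(\omega,<)$, no countable family of reasons represents it. For suppose that the known sets at $w$ are exactly the supersets of the contents $X_0,X_1,\dots$. Each $X_i$ is known, so it contains some $(i,j_i)\ne w$. The set $W\setminus\{(i,j_i):i\in\omega\}$ is known, yet it includes no $X_i$. In particular, no definable family of reasons represents $\alpha$.

### 5.2 Knowledge Without a Regress

A complete theory has the *strict order property* if, in one of its models, a formula with parameters defines a partial order on tuples that has an infinite chain. Lacking this property is weaker than being stable. It rules out any definable regress of ever stronger reasons.

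**Theorem 5.1.** There are a complete theory $T$ without the strict order property and an analysis $\alpha(w,P)$, factive and closed over $T$, with the following property. In no model of $T$, and at no world $w$, is there a definable family of sets $X_e$ such that, for all $X$,
$$\alpha(w,X)\quad\text{iff}\quad w\in X_e\subseteq X\text{ for some }e.$$

The analysis says that $P$ is true and that every challenge is met by a ground entailing $P$. To meet one challenge for a conjunction, the agent draws on grounds for *two* further challenges. Repeating this step involves ever more grounds at once, and no single formula can arrange them in a chain.

## 6 Conclusion

Among first-order analyses that are provably factive and closed, the form proposed by Égré, Marty and Renne is the only one available in stable models. There, adequacy can be defined in whatever vocabulary defines knowledge. The theorem does not say that knowledge has such an analysis, or which one is correct. It says that every such analysis can be rewritten with one existential quantifier over adequate reasons.

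The counterexamples show that some assumption about order is needed, and that forbidding definable chains is not enough. We do not know the exact boundary. In particular, we leave open whether Theorem 3.1 extends from stable to simple theories.

## A Technical Results

### A.1 Preliminaries for Theorem 3.1

Fix a stable model of $T$ and a parameter $x$ whose family $\mathcal F$ is nonempty. Let $V$ be the definable set of points $v$ such that the complement of $\{v\}$ is in $\mathcal F$. Every member of $\mathcal F$ includes the complement of $V$. Call $Q\subseteq V$ *null* if its complement is in $\mathcal F$. It suffices to show that $V$ is null.

The closure properties of $\mathcal F$ follow from finitely many sentences of $T$. After naming $x$ and taking a reduct, we may therefore assume that $L$ is finite and that $T$ is complete and stable. Being null is expressed by an $L(Q)$-sentence $\nu(Q)$. In every model of $T$, the null sets include the finite subsets of $V$ and are closed under subsets and finite unions.

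**Suppose, toward a contradiction, that $V$ is not null.** Then $V$ is infinite.

We use three standard facts.

- Every consistent theory in a finite language has a countable *recursively saturated* model [2]. In such a model, every computable, finitely satisfiable set of formulas in finitely many variables and parameters is realized.
- A sentence preserved under shrinking $Q$ in all models of $T$ is equivalent over $T$ to one in which $Q$ occurs only negatively [14].
- In a stable theory, the heights of the trees for a formula $\varphi$ have a finite bound $d(\varphi)$ [11, Lemma 6.7.9].

Here a *tree of height $h$* for $\varphi(e,y)$ consists of nodes $y_\sigma$, for $\sigma\in2^{<h}$, and leaves $e_\tau$, for $\tau\in2^h$. Whenever $\sigma$ is a proper initial segment of $\tau$, we require that $\varphi(e_\tau,y_\sigma)$ hold iff $\tau$ extends $\sigma1$.

Through §A.5, *model* means a countable recursively saturated model of $T$. The letters $Q,S,Z,F,B$ range over arbitrary subsets of $V$. Other variables may be tuples. Sets of at most $k$ points are coded by tuples, so formulas can quantify over them.

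Relative to $\varphi(e,y)$, the *rank* of a nonempty set $E$ is the greatest height of a tree with leaves in $E$. Let $\Lambda(E)$ be the finite set of leaves of one such tree, and put $\Lambda(\emptyset)=\emptyset$.

**Lemma A.1 (Rank).** If $\varphi(e,y)$ fails for all $e\in\Lambda(E)$, then $\{e\in E:\varphi(e,y)\}$ is empty or has smaller rank than $E$.

*Proof.* Otherwise we could join two trees of maximal height under the new root $y$. ∎

**Lemma A.2 (Approximation).** Let $\sigma$ be an $L(Q)$-sentence, and let $\Phi[\psi]$ be an $L(Q)$-sentence in which a place for a formula $\psi$ occurs only positively. Let $(\psi_n)$ be a computable sequence of $L(Q)$-formulas.

1. Suppose that each $\psi_n$ implies $\psi_{n+1}$, and that $\sigma$ implies $\Phi[\bigvee_n\psi_n]$ for every $Q$ in every model. Then $T\vdash\sigma\to\Phi[\psi_n]$ for some $n$.
2. Suppose that each $\psi_{n+1}$ implies $\psi_n$, and that $\Phi[\bigwedge_n\psi_n]$ implies $\sigma$ for every $Q$ in every model. Then $T\vdash\Phi[\psi_n]\to\sigma$ for some $n$.

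*Proof.* If (1) fails, then $T\cup\{\sigma\}\cup\{\neg\Phi[\psi_n]:n\in\omega\}$ is consistent. Take a countable recursively saturated structure $(M,Q)$ satisfying it. Increasing disjunctions always commute with $\wedge$, $\vee$ and $\exists$. In this structure computable ones also commute with $\forall$. Hence $\Phi[\bigvee_n\psi_n]$ fails, contrary to the hypothesis. Part (2) follows by taking negations. ∎

### A.2 Eliminating a Quantifier

A formula $C(z,Q)$ is a *test of width* $k\ge1$ if, in every model, $C(z,Q)$ holds iff $C(z,F)$ holds for all $F\subseteq Q$ with $|F|\le k$. Tests are preserved under shrinking $Q$. Any condition of the form "$\chi(z,F)$ for all $F\subseteq Q$ with $|F|\le k$" is a test.

A *restriction* is a sentence $\eta(Q)$ preserved under shrinking $Q$. A sentence $\gamma(Q)$ *fits* $\eta$ if, in every model,

- every null set satisfies $\gamma$, and
- every set satisfying both $\gamma$ and $\eta$ is null.

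Put $\nu$ in prenex form with $Q$ negative. Its matrix is a test, since it consults $Q$ at boundedly many points. So some sentence $\Pi C$, with $\Pi$ a quantifier prefix and $C$ a test, fits the trivial restriction.

We shall shorten the prefix. An innermost universal quantifier can be absorbed, because $\forall x\,C$ is again a test. Once the prefix is empty, the remaining test holds of all finite sets, since they are null, and hence of all sets. Therefore:

> (†) If a test with no free variables fits $\eta$, then every set satisfying $\eta$ is null.

**Lemma A.3 (Elimination).** Suppose that $\Pi\,\exists x\,C(u,x,Q)$ fits $\eta$, where $\Pi$ binds $u$ and $C$ has width $k$. Write $z=(u,x)$. Let $C^+(z,Q)$ be a test such that every null set in every model satisfies $\Pi\,\exists x\,C^+$. For $m\in\omega$, let $\eta_m$ be the conjunction of $\eta$ with the following sentence:

> (∗) For all $z$ and all $F\subseteq Q$ with $|F|\le k$ and $C^+(z,F)$, there is $B$ with $|B|\le m$ and $C(z,F\cup(Q\setminus B))$.

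Then $\eta_m$ is a restriction, and $\Pi C'$ fits $\eta_m$ for some test $C'$.

*Proof.* Condition (∗) is preserved under shrinking $Q$ because $C$ is. Let $C'_n(u,Q)$ be the test saying that every $F\subseteq Q$ with $|F|\le n+1$ satisfies $\exists x\,C^+(u,x,F)$. Every null set satisfies every $\Pi C'_n$. By Lemma A.2(2), it suffices to show that any $Q$ satisfying $\eta_m$ and $\Pi\bigwedge_nC'_n$ is null.

First, let $F\subseteq Q$ be finite with $C^+(z,F)$. Apply (∗) to each $F'\subseteq F$ of size at most $k$, obtaining $B_{F'}$. Put $B=(Q\cap\bigcup_{F'}B_{F'})\setminus F$. Any $G\subseteq Q\setminus B$ of size at most $k$ is included in $F'\cup(Q\setminus B_{F'})$ for $F'=G\cap F$. Thus $B$ is a finite subset of $Q\setminus F$ with $C(z,Q\setminus B)$.

Let $U$ be the set of $u$ satisfying $\bigwedge_nC'_n(u,Q)$, and list $U\times\{0,1\}$ as $(u_s,i_s)$. We choose finite sets $B_s\subseteq Q$ by recursion. At stage $s$ put $F=\bigcup_{t<s}B_t$. Since $u_s\in U$, there is $x_s$ with $C^+(u_s,x_s,F)$. By the previous paragraph there is a finite $B_s\subseteq Q\setminus F$ with $C(u_s,x_s,Q\setminus B_s)$.

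For $i\in\{0,1\}$, let $Q_i=Q\setminus\bigcup\{B_s:i_s=i\}$. Then $\exists x\,C(u,x,Q_i)$ holds for all $u\in U$. Quantifier prefixes are monotone, so $Q_i$ satisfies $\Pi\,\exists x\,C$. It also satisfies $\eta$, and is therefore null. The $B_s$ are pairwise disjoint, so $Q=Q_0\cup Q_1$ is null. ∎

### A.3 Sparse Sets and Generic Sequences

A *gauge* $\Theta$ is a computable sequence of $L$-formulas $\theta_i(e,v)$, each implying $v\in V$. Its *instances* are the sets $\theta_i(e,V)$. A gauge *extends* $\Theta$ if it lists all the formulas of $\Theta$. Relative to $\Theta$:

- A set is *$n$-thin* if it is covered by at most $n$ instances of $\theta_0,\dots,\theta_n$. It is *thin* if it is $n$-thin for some $n$, and *thick* otherwise.
- A set $S$ is *sparse* if for each $i$ there is a finite bound, independent of $e$, on $|S\cap\theta_i(e,V)|$.
- The gauge is *good* if some model has a sparse set that is not null.

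Being $n$-thin is a first-order condition on the parameters of a definable set, computably in $n$. If $\Theta$ is good, then $V$ is thick in every model. Otherwise, since $T$ is complete, $V$ would be thin in every model and all sparse sets would be finite. The gauge that lists only "$v\in V$ and $v=e$" is good, because $V$ itself is sparse for it.

Call a formula $\psi(e,\bar y,v)$ *thin* if there is $n$ such that all the sets $\psi(e,\bar b,V)$ are $n$-thin. Given a sequence $(a_s)_{s\in\omega}$ in $V$, an index $s$ is *exceptional* for $\psi$ and $e$ if $\psi(e,\bar b,a_s)$ holds for some tuple $\bar b$ from $\{a_t:t<s\}$.

The sequence is *generic* if for every thin $\psi$ there is $s_0$ such that every $e$ has at most $d(\psi)$ exceptional indices $s\ge s_0$. Here trees for $\psi$ have leaves $e$ and nodes $(\bar y,v)$. A sequence that is generic for an extension of $\Theta$ is generic for $\Theta$. We call a sequence null if its range is null.

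**Lemma A.4 (Avoidance).** In any model we can assign a thin set $X(a_0,\dots,a_{s-1})$ to each finite sequence so that every sequence with $a_s\notin X(a_0,\dots,a_{s-1})$ for all $s$ is generic.

*Proof.* List the thin formulas as $\psi_0,\psi_1,\dots$, and put $A=\{a_t:t<s\}$. For $i\le s$, consider the finitely many sets
$$E=\{e:\psi_i(e,\bar c)\text{ for all }\bar c\in\Gamma\},$$
where $\Gamma$ is a set of tuples from $A$ of the appropriate length. Let $X$ be the union of the sets $\psi_i(e,\bar b,V)$ over these $i$ and $E$, over $e\in\Lambda(E)$, and over $\bar b$ from $A$. This is a finite union of thin sets.

Suppose that $i\le s_1<\dots<s_p$ are exceptional for $\psi_i$ and $e$, with witnesses $\bar c_j=(\bar b_j,a_{s_j})$. For $0\le j\le p$, let $E_j$ be the set of $e'$ satisfying $\psi_i(e',\bar c_l)$ for $1\le l\le j$. Each $E_j$ contains $e$, and by Lemma A.1 their ranks strictly decrease. Hence $p\le d(\psi_i)$. ∎

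**Lemma A.5.** If $\Theta$ is good, then some model has a generic sequence that is not null.

*Proof.* Suppose that all generic sequences in all models are null. Fix a sparse set $S$ that is not null. We eliminate quantifiers while keeping a restriction that $S$ satisfies. This will contradict (†).

Suppose that $\Pi\,\exists x\,C$ fits $\eta$, that $S$ satisfies $\eta$, and that $C$ has width $k$. For $|F|\le k$, let $\chi_n(z,F)$ say that
$$C(z,F\cup(V\setminus D))\text{ holds for some $n$-thin }D.$$
This is first-order, since $D$ may be taken to be a union of instances. Call $(z,F)$ *bad* if it satisfies no $\chi_n$. For a bad pair and any thin $D$, there are $v_1,\dots,v_k\in V\setminus D$ with $\neg C(z,F\cup\{v_1,\dots,v_k\})$. This uses the width of $C$ and the fact that $V\setminus D$ is nonempty.

In any model, list the bad pairs and choose such a tuple for each in turn. If there are infinitely many, Lemma A.4 lets us make all $k$ coordinate sequences generic. Whether there are finitely or infinitely many, the set $Z$ of chosen points is null. If $C(z,Q\cup Z)$ holds, then no pair $(z,F)$ with $F\subseteq Q$ is bad.

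For null $Q$, the set $Q\cup Z$ is null and so satisfies $\Pi\,\exists x\,C$. Hence $Q$ satisfies
$$\Pi\,\exists x\;\forall F\subseteq Q\;\Bigl(|F|\le k\to\bigvee_n\chi_n(z,F)\Bigr).$$
By Lemma A.2(1), a single $\chi_n$ can replace the disjunction for all null sets. Let $C^+$ be the resulting test.

Since $S$ is sparse, some $m$ bounds $|S\cap D|$ for all $n$-thin $D$. Then $S$ satisfies (∗), with $B=S\cap D$. Lemma A.3 removes the quantifier $\exists x$. ∎

### A.4 Null Sets That Meet Every Thick Instance

**Lemma A.6.** Let $\Theta$ be good, and let a formula define sets $D_x\subseteq V$. There is a good extension $\Theta'$ of $\Theta$ such that, in every model, some null set meets every $D_x$ that is thick for $\Theta'$.

*Proof.* A *cell of length $j$* is an intersection of $j$ sets of the form $D_x$ or $V\setminus D_x$; the cell of length $0$ is $V$. Parameters $(x_\sigma)_{\sigma\in2^{<j}}$ determine $2^j$ cells, one along each branch. Let $h=h(\Theta)$ be the greatest $j$ for which all these cells can be thick in some model. It exists because $V$ is thick, thick cells are nonempty, and $T$ is stable. We argue by induction on $h$.

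*The next gauge.* Call a cell $A$ of length at most $h+1$ *$n$-unsplittable* if, for every $x$, one of $A\cap D_x$ and $A\setminus D_x$ is $n$-thin. This condition is first-order. By recursive saturation, if no $D_x$ splits $A$ into two thick parts, then $A$ is $n$-unsplittable for some $n$. An *atom* is a thick cell that is $n$-unsplittable for some $n$.

Extend $\Theta$ to a gauge $\Theta^+$ by adding, for each $n$, formulas whose instances are the $n$-unsplittable cells and the empty set. Each instance of $\Theta^+$ is thin for $\Theta$ or is an atom.

If $\Theta^+$ is good, then $h(\Theta^+)<h$. Indeed, a cell of length $h$ that is thick for $\Theta^+$ splits into two parts that are thick for $\Theta$. So $h(\Theta^+)\ge h$ would give $h(\Theta)\ge h+1$. In this case the induction hypothesis finishes the proof.

Suppose then that $\Theta^+$ is not good. From here on, "thin" and "thick" refer to $\Theta$. In each model we construct a set $Z$ that is sparse for $\Theta^+$ and meets every thick $D_x$. Such a set is null, so $\Theta'=\Theta$ will do.

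*Atoms.* Every thick $D_x$ includes an atom. Otherwise we could split it for $h+1$ rounds with all parts thick, contrary to the choice of $h$.

Two atoms $A,A'$ have either thin intersection or thin symmetric difference. For, up to a thin set, $A$ is included in or disjoint from each of the sets defining $A'$, and conversely. Choose representatives $A_0,A_1,\dots$ of the atoms modulo thin symmetric difference. This list may be finite or empty.

*Finite blocks.* There is a constant $\ell$ such that, for every $s$ and every thin $X$, some $F\subseteq A_s\setminus X$ of size at most $\ell$ meets every $D_x$ for which $A_s\setminus D_x$ is thin. To see this, pick $v_0\in A_s\setminus X$. If some such $D_{x_j}$ misses $v_0,\dots,v_j$, pick $v_{j+1}$ in the thick set
$$(A_s\setminus X)\cap D_{x_0}\cap\dots\cap D_{x_j}.$$
Then $v_i\in D_{x_j}$ iff $j<i$, so stability bounds the length of the process.

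*The construction.* We choose such blocks $F_s\subseteq A_s\setminus X_s$ by recursion. List the formulas of $\Theta^+$ as $\theta_0,\theta_1,\dots$. For a fixed $i$, say that $e$ *catches* a point $a\in F_t$ if $\theta_i(e,a)$ holds and $\theta_i(e,V)\cap A_t$ is thin. (A point chosen in several blocks is considered once for each.) At stage $s$, for each $i\le s$ and each set $G$ of earlier choices, put
$$E=\{e: e\text{ catches all of }G,\text{ and }\theta_i(e,V)\cap A_s\text{ is thin}\}.$$
Let $X_s$ be the union of the sets $\theta_i(e,V)\cap A_s$ over these $i$ and $G$ and over $e\in\Lambda(E)$, with ranks taken relative to $\theta_i$. This set is thin, so $F_s$ can be chosen.

Let $Z=\bigcup_sF_s$. A thick $D_x$ includes an atom, so $A_s\setminus D_x$ is thin for some $s$. Hence $Z$ meets $D_x$.

For sparseness, fix $i$ and $e$. Suppose that $e$ catches $a_1,\dots,a_p$ from blocks with increasing indices, all at least $i$. For $0\le j\le p$, the set of parameters catching $a_1,\dots,a_j$ is nonempty. By Lemma A.1 and the choice of the $X_s$, the ranks of these sets strictly decrease. So $p\le d(\theta_i)$. Also, $\theta_i(e,V)\cap A_s$ is thick for at most one $s$. Therefore
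$$|Z\cap\theta_i(e,V)|\le(i+d(\theta_i)+1)\,\ell,$$
and $Z$ is sparse for $\Theta^+$. ∎

### A.5 Proof of Theorem 3.1

**Lemma A.7.** There is a good gauge all of whose generic sequences, in all models, are null.

*Proof.* We eliminate quantifiers again, this time extending the gauge as we go. We maintain a good gauge $\Theta$ and a sentence fitting a restriction $\eta$, such that every generic sequence has a tail whose range satisfies $\eta$. This property of $\eta$ survives extensions of the gauge. We start with the good gauge of §A.3 and the trivial restriction.

Suppose that the current sentence is $\Pi\,\exists x\,C$, with $C$ of width $k$. For $j=k,\dots,0$ we define $L$-formulas $b_j(z,F,v_1,\dots,v_j)$, where $|F|\le k$. Let $G_j(z,Q)$ say that $b_j$ fails for all such $F\subseteq Q$ and all $v_1,\dots,v_j\in Q$. We arrange that every null set satisfies $\Pi\,\exists x\,G_j$.

Let $b_k$ be $\neg C(z,F\cup\{v_1,\dots,v_k\})$. Then $C$ implies $G_k$, as required.

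Given $b_j$ with $j\ge1$, apply Lemma A.6 to the family of sets
$$D(z,F,v_1,\dots,v_{j-1})=\{v\in V:b_j(z,F,v_1,\dots,v_{j-1},v)\},$$
and pass to the gauge that it provides. In any model, let $Z$ be a null set meeting all thick members of this family. For null $Q$, the set $Q\cup Z$ satisfies $\Pi\,\exists x\,G_j$. If $G_j(z,Q\cup Z)$ holds, then each $D(z,F,v_1,\dots,v_{j-1})$ with $F$ and the $v_l$ taken from $Q$ misses $Z$, and so is thin.

By Lemma A.2(1), "thin" can be replaced by "$n$-thin" in the resulting sentence about $Q$, for one fixed $n$. Let $b_{j-1}$ say that $D(z,F,v_1,\dots,v_{j-1})$ is not $n$-thin for the present gauge. Then every null set satisfies $\Pi\,\exists x\,G_{j-1}$.

Now put $C^+=G_0$. For $1\le j\le k$, let $\psi_j$ be $b_j\wedge\neg b_{j-1}$, with $e=(z,F)$, $\bar y=(v_1,\dots,v_{j-1})$ and $v=v_j$. Each $\psi_j$ is a thin formula for the last gauge obtained. Put $m=\sum_jd(\psi_j)$.

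Let $(a_s)$ be generic for that gauge. Take a tail on which the genericity bounds for all the $\psi_j$ hold and whose range $S$ satisfies $\eta$. We check (∗) for $S$. Suppose $|F|\le k$ and $C^+(z,F)$, so that $b_0(z,F)$ fails. At most $m$ indices of the tail are exceptional for $(z,F)$ and some $\psi_j$. Let $B$ consist of the points at those indices.

If $s_1<\dots<s_k$ are non-exceptional indices of the tail, induction on $j$ shows that $b_j(z,F,a_{s_1},\dots,a_{s_j})$ fails. For $j=k$ this gives $C(z,F\cup\{a_{s_1},\dots,a_{s_k}\})$. Every subset of $S\setminus B$ of size at most $k$ lies in such a tuple. Hence $C(z,F\cup(S\setminus B))$, and $S$ satisfies $\eta_m$.

Lemma A.3 now removes $\exists x$ and preserves our invariant. When no quantifiers remain, (†) shows that every generic sequence has a null tail. Since finite sets are null, the whole sequence is null. ∎

Lemmas A.5 and A.7 contradict each other. So $V$ is null, and Theorem 3.1 is proved. ∎

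### A.6 Proof of Theorem 5.1

**The structure.** Let $U$ be the full infinite binary tree with its child relation. A *bar* for $u\in U$ is a set obtained from $\{u\}$ by replacing a node with its two children, at least once and finitely often.

We consider objects called *grounds*, each with a *level* $\lambda(g)\in U$. A *clause* is an expression $g\Rightarrow h_1,\dots,h_p$ in which the levels of the $h_i$ list a bar for $\lambda(g)$ without repetition. We call $g$ its head and the $h_i$ its body. A set of grounds *obeys* the clause if it omits $g$ or contains some $h_i$.

A *diagram* consists of:

- finitely many grounds with their levels;
- the family $\mathcal A$ of all sets of these grounds that obey some given set of clauses on them;
- finitely many worlds, each assigned a member of $\mathcal A$, its *pattern*.

A subdiagram is formed by deleting grounds and worlds and projecting $\mathcal A$ and the patterns.

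Subdiagrams are diagrams. To delete $g$, keep the clauses not mentioning it, and add $f\Rightarrow\bar h,\bar h'$ for each pair of clauses $g\Rightarrow\bar h$ and $f\Rightarrow g,\bar h'$. The new expressions are clauses, and every projected set obeys them. Conversely, a set obeying the new system extends to one obeying the old: add $g$ exactly when every clause with head $g$ has a body member in the set.

Diagrams amalgamate. Take the union of the two systems of clauses. A set allowed on one side extends to the other, because both sides have the same projection to the common part. The patterns of worlds extend in the same way.

There are countably many diagrams up to isomorphism, so Fraïssé's theorem [11, §7.1] gives a countable limit. Every extension of one of its finite subdiagrams is realized in it. Let $M$ have sorts for nodes, grounds and worlds, with the child relation, $\lambda$, and the relation "$g$ is in the pattern of $v$", written $v\in g$. For finitely many grounds, $\mathcal A$ is exactly the family of patterns that worlds of $M$ have on them. Put $T=\mathrm{Th}(M)$.

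**The analysis.** Let
$$\alpha(w,P):=P(w)\wedge\forall u\,\exists g\,\bigl(\lambda(g)=u\wedge\forall v\,(v\in g\to P(v))\bigr).$$
This is factive and monotone. Let $g_0,g_0'$ lie at one child of $u$, and let $g_1,g_1'$ lie at the other. Adding a new ground $g$ at level $u$, with clauses $g\Rightarrow g_0,g_1$ and $g\Rightarrow g_0',g_1'$, extends their diagram. So $T$ proves that some ground at level $u$ is included in $(g_0\cup g_1)\cap(g_0'\cup g_1')$. Choosing $g_0,g_1$ inside $P$ and $g_0',g_1'$ inside $P'$ shows that $\alpha$ is closed over $T$.

By the extension property, $T$ also proves that every ground contains at least two worlds, and that every world is omitted by some ground at each level. So at $w$ the set $\{w\}$ is not known, while $W\setminus\{v\}$ is known for every $v\ne w$. Hence every known set has a known proper subset. A definable family as in the theorem would then contain an infinite descending chain. It remains to show that $T$ lacks the strict order property.

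**Quantifier reduction.** A *description* of a tuple specifies the equalities and incidences among its grounds and worlds, and the family $\mathcal A$ of its grounds. There are finitely many descriptions in given variables. Whether a description $\Delta$ with given levels is a diagram is expressed by a formula $\chi_\Delta$ of the tree, because a bar of size $p$ lies within distance $p$ of its root.

Every formula is equivalent to a disjunction of formulas $\Delta\wedge\chi$, where $\chi$ is a formula of the tree applied to the node variables and levels. It suffices to check this for $\exists y\,(\Delta\wedge\chi)$. If $y$ is a node, the quantifier moves onto $\chi$. If $\Delta$ equates $y$ with another variable, we substitute. Otherwise let $\Delta^-$ be the description induced on the other variables. By the extension property, the formula is equivalent to $\Delta^-\wedge\chi\wedge\chi_\Delta$ when $y$ is a world. When $y$ is a ground, it is equivalent to $\Delta^-\wedge\exists u\,(\chi\wedge\chi_\Delta)$, with $u$ in place of $\lambda(y)$.

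In any model of $T$, moreover, every finite set of grounds and worlds is a diagram over that model's nodes, and every such diagram is realized. For each description these are first-order statements.

**No infinite chains.** Suppose that a definable strict partial order $<$ has an infinite chain. We may absorb its parameters into the tuples. Then some model of $T$ contains an increasing indiscernible sequence $(\bar a_i)_{i\in\mathbb Z}$, and we may assume that no tuple has repeated entries.

Call the grounds and worlds that are constant along the sequence the *base*. The remaining grounds and worlds of $\bar a_i$ form *block $i$*. By indiscernibility, the blocks are pairwise disjoint. Let each have $m$ grounds, which we index by their positions.

Define the *height* of a position $c$ as the number of positions whose level, within the same block, is a proper descendant of the level at $c$. Heights are less than $m$. Fix a system $\Gamma$ of clauses defining the family $\mathcal A$ of $\bar a_0\bar a_1$.

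If a clause of $\Gamma$ has its head outside the base, then every body member outside the base has smaller height than the head. This is clear when the two lie in the same block. If they lie in different blocks, their levels are at finite distance. Balls in the tree are finite, so indiscernibility makes both levels independent of the block, and the first case applies.

For an allowed pattern $\beta$ on the base, let $R_\beta$ consist of the pairs $(\pi,\pi')$ of sets of positions such that $\beta$, with $\pi$ on block $0$ and $\pi'$ on block $1$, obeys $\Gamma$. The two projections of $R_\beta$ are the same family $\mathcal A_\beta$, since $\bar a_0$ and $\bar a_1$ have the same type. Obeying clauses is preserved under unions. So $R_\beta$ has a greatest element, of the form $(\tau_\beta,\tau_\beta)$.

*Claim.* From every $\pi\in\mathcal A_\beta$ there is an $R_\beta$-path of length $m$ to $\tau_\beta$. The same holds for the converse of $R_\beta$.

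Suppose that $\pi$ contains all members of $\tau_\beta$ of height less than $j$. Choose $(\pi,\pi')\in R_\beta$, and add to $\pi'$ all members of $\tau_\beta$ of height at most $j$. Only a clause whose head has just been added could now fail. Since $(\tau_\beta,\tau_\beta)\in R_\beta$, such a clause has a body member that is in $\beta$, or is in $\tau_\beta$ and has height less than $j$. That member is present, in whichever block it lies. So the enlarged pair is in $R_\beta$. Repeating this for $j=0,\dots,m-1$ proves the claim, and the argument for the converse is symmetric.

Put $n=2m+1$. We build a diagram on copies of the base and blocks $0,\dots,n$. Keep the original levels, and impose $\Gamma$ on each consecutive pair of blocks together with the base. The allowed sets are the base patterns $\beta$ together with an $R_\beta$-path of length $n$. Their projection to a consecutive pair is $\mathcal A$, since paths can always be continued. By the claim, their projection to the two end blocks allows, over each $\beta$, all of $\mathcal A_\beta\times\mathcal A_\beta$.

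Give the base worlds their original patterns. Give a world of block $i$ its original pattern on the base, on block $i$ and on the adjacent blocks, and continue this to a full path. By the claim, we can make the path end in $\tau_\beta$ when $i=0$ and begin in $\tau_\beta$ when $i=n$. Here $\beta$ is that world's pattern on the base.

Realize this diagram, and restore the node entries of the $\bar a_i$, to obtain tuples $\bar c_0,\dots,\bar c_n$. By quantifier reduction, each $\bar c_i\bar c_{i+1}$ has the type of $\bar a_0\bar a_1$. By transitivity, $\bar c_0<\bar c_n$.

The description of $\bar c_0\bar c_n$ is, by construction, unchanged when the two tuples are exchanged. So is the type of their nodes and levels in the tree. Indeed, the tree has bounded degree and is therefore stable, and an indiscernible sequence in a stable theory is an indiscernible set [15]. Quantifier reduction now gives $\bar c_n<\bar c_0$, a contradiction. ∎
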